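\documentclass[a4paper,12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}[1]{1|\textup{Mode}(p_{ij},q_{ij}),\textup{idle},\delta=#1|D_{\max}}

\begin{document}

\title{Synchronizing Jobs with Two Operational Modes:\\ A Sharp Threshold at Double Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In some printing and casting processes, each job occupies a single machine and then
matures away from it, and all jobs should finish maturing at nearly the same time. An operational
mode, chosen for each job, fixes both durations. Minimizing the spread of the completion times is
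NP-hard. We ask how much faster the machine must be before a polynomial-time algorithm can come
within a constant factor of the best spread attainable at the original speed. The faster machine
may stand idle, and maturation is not accelerated. With at most two modes per job, the answer is
exactly twice as fast, unless $\mathrm{P}=\mathrm{NP}$. At every fixed speed below $2$, a ratio of
$n^{1-\varepsilon}$ for $n$ jobs is NP-hard to achieve. At speed $2$ we achieve ratio $2$, and at
every speed $s\ge(3+\sqrt5)/2$ we achieve ratio $1+1/s$; in both cases any smaller constant is
NP-hard. For the speeds in between, our upper and lower bounds differ by a factor of less than
$1.17$. With three modes per job, no constant speed permits any finite ratio unless
$\mathrm{P}=\mathrm{NP}$.

\smallskip\noindent
\textbf{Keywords:} scheduling, operational mode, tail time, speed augmentation, hardness of approximation
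\end{abstract}

\section{Introduction}\label{sec:intro}

A printed liquid crystal cell keeps changing color after the print head has moved on, until the
whole film is stabilized in one step. The cells should therefore reach their target colors
together. \citet{CGZ} model this requirement on a single machine. Every job has several operational
modes, and a mode consists of a processing time and a \emph{tail}, during which the job needs no
resource. The scheduler picks the modes and the sequence so as to minimize the \emph{spread}
$D_{\max}$, the difference between the last and the first completion time. They prove that this
problem is NP-hard with two modes per job and strongly NP-hard with arbitrarily many.

A plant that cannot compute its best schedule might buy a faster printer. This shortens the
processing times and leaves the tails, which are governed by chemistry, as they were. It leads to
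the question of this paper: \emph{how much faster must the machine be for an efficient algorithm to
synchronize the jobs nearly as well as an optimal schedule does on the original machine?}

The faster machine must be allowed to wait. Two jobs with unit processing times and tails $1$ and
$0$ can complete simultaneously at unit speed, but they cannot on a faster machine that never
idles. Whether the original machine may wait turns out not to matter for our results.

For jobs with at most two modes, we find a sharp threshold. At each fixed speed below $2$, the best
ratio achievable in polynomial time lies between $n^{1-\varepsilon}$ and $n-1$. At speed $2$ it
drops to exactly $2$. From speed $(3+\sqrt5)/2\approx2.618$ onward it is exactly $1+1/s$, where $s$
is the speed, so no constant speed lets an efficient algorithm match the original optimum. For
speeds strictly between $2$ and $(3+\sqrt5)/2$ we do not determine the best ratio, but we locate it
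within a factor of $1.17$. The restriction to two modes is necessary: with three, no finite ratio
is achievable at any constant speed. All lower bounds assume only $\mathrm{P}\ne\mathrm{NP}$.
Table~\ref{tbl:results} collects the results.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:prelim} defines the problem and
restates it in terms of waiting times. Section~\ref{sec:alg} gives the algorithms and
Section~\ref{sec:hard} the lower bounds. Section~\ref{sec:concl} lists what remains open.

\section{Literature review}\label{sec:lit}

Two lines of research bear on our question. One concerns jobs that should start at or near
prescribed times. The other gives the algorithm a faster machine than the optimum it is compared
with.

\subsection{Scheduling with preferred starting times}

Once a common completion time is fixed, each mode prescribes an ideal starting time. With one mode
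per job and idle time permitted, minimizing the spread amounts to minimizing the largest deviation
from these times. \citet{GTW} solve that problem in polynomial time, and \citet{LW} solve it in
$O(n\log n)$ time. \citet{Hoo} treats more general functions of the largest early and late
deviations. We note that \citet{CGZ} list the single-mode problem with idle time as strongly
NP-hard, citing work of Hoogeveen. Under the definition used here it is polynomially solvable by
the algorithms just mentioned; the hardness result of \citet{Hoo} concerns nonlinear objectives.

With several modes and idle time, a spread of zero is attainable exactly when one can pick an
interval for each job so that the chosen intervals do not overlap. This is scheduling with discrete
starting times \citep{NH}. It reduces to \textsc{2-Sat} for two alternatives per job and is
NP-complete for three \citep{Keil}. \citet{Spi} studies the approximability of maximizing the
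number of scheduled jobs.

\subsection{Scheduling with a faster machine}

Speed augmentation goes back to \citet{KP} and \citet{PSTW}. For offline non-preemptive scheduling
on one machine, \citet{BCKPSS} show that constant speed yields constant ratios for several min-sum
objectives, and \citet{ILMT} reduce the speed to $1+\varepsilon$ for several such problems in
quasi-polynomial time. In these results each job has one release date. In our problem, once time is
reversed, the mode selects the release date as well as the processing time.

\subsection{Connection to the present work}

The closest earlier results are the hardness theorems of \citet{CGZ} and the exact algorithms for
one mode and for zero spread. We know of no earlier multiplicative guarantee for the spread with
two modes, and of no study of this objective on a faster machine.

Our algorithm uses three known ideas. Its load inequalities are those of energetic reasoning
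\citep{BLN}. It rounds the half-valued variables of a linear program by means of a \textsc{2-Sat}
solution, as in \citet{HMNT}. It also postpones long jobs, a device familiar from online scheduling
\citep{HV}. What is new is the choice of the postponement and the analysis that yields the exact
constants.

Our lower bounds adapt the method by which \citet{AGH} prove $(2+\varepsilon)$-\textsc{Sat}
NP-hard, later developed for promise constraint satisfaction in general \citep{BG}: encode
\textsc{Label Cover} by Boolean functions and force each function to be fixed by a few coordinates.
The counting behind our bound for speeds below $2$ is essentially theirs. \citet{Feu} have
previously applied that work to scheduling over scenarios. The tight bound at speed $2$ needs a
further argument about weighted intersecting families (Lemma~\ref{lem:family}) and a construction
that accumulates delay along a chain of jobs. Weights on coordinates also appear in the analysis of
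threshold functions by \citet{BK}, whose results we do not use.

\section{Problem description and preliminaries}\label{sec:prelim}

\subsection{Problem definition}

There are $n$ jobs, each with at most $\delta$ modes. Mode $i$ of job $j$ has a processing time
$p_{ij}$ and a tail $q_{ij}$, both nonnegative integers. We denote a mode by a single letter $u$,
regard modes of different jobs as distinct, and write
\[
  e_u=q_u+p_u,\qquad p(U)=\sum_{u\in U}p_u .
\]
Throughout, the speed $s\ge1$ is a fixed rational number. A \emph{schedule at speed $s$} chooses one
mode for each job, a sequence of the chosen modes, and starting times $S_u\ge0$ such that
$S_v\ge S_u+p_u/s$ whenever $v$ follows $u$. The completion time of $u$ is $C_u=S_u+p_u/s+q_u$, and
the spread is $D_{\max}=\max_u C_u-\min_u C_u$.

Let $\OPT_s$ be the least spread at speed $s$. Let $\OPT^\circ$ be the least spread at unit speed
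without idle time, which is the optimum studied by \citet{CGZ}. Clearly $\OPT_1\le\OPT^\circ$. A
\emph{$\rho$-approximation at speed $s$} is a polynomial-time algorithm that returns a schedule at
speed $s$ with spread at most $\rho\cdot\OPT_1$. Our lower bounds rule out even the weaker
guarantee $\rho\cdot\OPT^\circ$. Thus every entry of Table~\ref{tbl:results} holds for both
benchmarks.

\begin{table}[ht]
\centering
\caption{Approximation ratios for the spread, where $s_0=(3+\sqrt5)/2$}\label{tbl:results}
\medskip
\begin{tabular}{lllll}
\toprule
Modes & Speed & Achievable & NP-hard & Theorems\\
\midrule
$\delta=2$ & $1\le s<2$ & $n-1$ & $n^{1-\varepsilon}$ & \ref{thm:linear}, \ref{thm:slow}\\
\addlinespace
$\delta=2$ & $s=2$ & $2$ & $2-\varepsilon$ & \ref{thm:alg}, \ref{thm:two}\\
\addlinespace
$\delta=2$ & $2<s<s_0$ & $\frac2s+\frac1{s-1}$ &
  $\max\{\frac{10}s-3,\,1+\frac1s\}-\varepsilon$ & \ref{thm:alg}, \ref{thm:fast}, \ref{thm:two}\\
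\addlinespace
$\delta=2$ & $s\ge s_0$ & $1+\frac1s$ & $1+\frac1s-\varepsilon$ & \ref{thm:alg}, \ref{thm:fast}\\
\addlinespace
$\delta\ge3$ & $s\ge1$ & --- & any finite ratio & \ref{thm:three}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminary lemmas}

Reversing time turns tails into release dates. Given a finite set $G$ of modes, process them one
after another at speed $s$, starting each $u$ at some time $t_u\ge q_u$, and call $t_u-q_u$ the
\emph{wait} of $u$. Let $W_s(G)$ be the least possible value of the largest wait. Removing modes
from $G$ cannot increase $W_s(G)$.

\begin{lemma}\label{lem:mirror}
If $G$ is the set of chosen modes, then the least spread at speed $s$ is $W_s(G)$. The
correspondence between the two kinds of schedule preserves the absence of idle time.
\end{lemma}

\begin{proof}
Given a schedule with spread $K$, put $t_u=C_{\max}-S_u-p_u/s$. This reflects the processing
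intervals, and $t_u-q_u=C_{\max}-C_u\in[0,K]$. Conversely, suppose all waits lie in $[0,K]$ and
processing ends at time $H$. Put $S_u=H-t_u-p_u/s$. Then $C_u=H-(t_u-q_u)\in[H-K,H]$.
\end{proof}

From now on we work in reversed time and call $q_u$ the \emph{release date} of $u$. If the modes are
processed in the order $1,\dots,n$, each as early as possible, then mode $k$ waits
\begin{equation}\label{eq:wait}
  \max_{i\le k}\Bigl(q_i-q_k+\frac1s\sum_{i\le l<k}p_l\Bigr).
\end{equation}
In particular, $\OPT_1$ is an integer between $0$ and $n\max_u p_u+\max_u q_u$.

Fix a total order $\prec$ on all modes in which $q_u+e_u$ is nondecreasing. For a target $K\ge0$,
say that two modes $u\prec v$ \emph{conflict} if $e_u>q_v+K$.

\begin{lemma}\label{lem:conflict}
If $W_1(G)\le K$, then no two modes of $G$ conflict. For $\delta=2$, one can find a conflict-free
mode assignment, or determine that none exists, in polynomial time.
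\end{lemma}

\begin{proof}
Let $u\prec v$ conflict. If $u$ runs first, then $v$ waits at least $e_u-q_v>K$. If $v$ runs first,
then $u$ waits at least $e_v-q_u\ge e_u-q_v>K$. With two modes per job, avoiding all conflicting
pairs is an instance of \textsc{2-Sat}.
\end{proof}

\section{Approximable problems}\label{sec:alg}

Avoiding conflicts already gives a linear ratio at every speed. At speed $2$ or more, we can also
control the load of every time interval, and the ratio becomes a constant.

\subsection{Problem $\Prob{2}$ at any speed}

\begin{theorem}\label{thm:linear}
For $\delta=2$ and $n\ge2$, there is an $(n-1)$-approximation at every speed $s\ge1$.
\end{theorem}

\begin{proof}
Find by binary search the least integer $K\ge0$ that admits a conflict-free assignment. By
Lemma~\ref{lem:conflict}, $K\le\OPT_1$. Process the chosen modes in the order $\prec$. Each term of
\eqref{eq:wait} is at most $\sum_{i\le l<k}(e_l-q_{l+1})\le(n-1)K$.
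\end{proof}

\subsection{Problem $\Prob{2}$ at speed $s\ge2$}

\begin{theorem}\label{thm:alg}
For $\delta=2$ and every $s\ge2$, there is a $\rho(s)$-approximation at speed $s$, where
\[
  \rho(s)=\max\Bigl\{1+\frac1s,\ \frac2s+\frac1{s-1}\Bigr\}.
\]
In particular, $\rho(2)=2$, and $\rho(s)=1+1/s$ for $s\ge(3+\sqrt5)/2$.
\end{theorem}

We describe a procedure that, for an integer $K\ge0$, either certifies $\OPT_1>K$ or returns a
schedule with all waits at most $\rho(s)K$. Put
\[
  c=\max\Bigl\{s-1,\ \frac{s}{s-1}\Bigr\}>1,\qquad\text{so that}\qquad s\rho(s)=c+2 .
\]
Give each mode the \emph{postponed release date}
\[
  r_u=\min\bigl\{q_u+K,\ \max\{q_u,\ e_u-cK\}\bigr\}\in[q_u,q_u+K].
\]
It has the following two properties:
\begin{align}
  r_u>q_u   &\ \Longrightarrow\ e_u\ge r_u+cK, \label{eq:r1}\\
  r_u<q_u+K &\ \Longrightarrow\ e_u\le r_u+cK. \label{eq:r2}
\end{align}
For $a\le b$, let $\omega_u(a,b)$ be the least length of $[t,t+p_u]\cap[a,b]$ over
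$t\in[q_u,q_u+K]$. Explicitly,
\begin{equation}\label{eq:omega}
  \omega_u(a,b)=\max\bigl\{0,\ \min\{p_u,\ b-a,\ e_u-a,\ b-q_u-K\}\bigr\}.
\end{equation}
Since $[t,t+p_u]\subseteq[q_u,e_u+K]$, we also have, with $z^+=\max\{z,0\}$,
\begin{equation}\label{eq:omega2}
  \omega_u(a,b)\ge p_u-(a-q_u)^+-(e_u+K-b)^+ .
\end{equation}
Let $\mathcal A$ be the set of all numbers $q_u$ and $r_u$, and let $\mathcal B$ be the set of all
numbers $e_u+K$. Consider the following linear program of polynomial size in variables $x_u\ge0$:
\begin{align*}
  \textstyle\sum_{u\text{ a mode of }j}x_u&=1 &&\text{for every job }j,\\
  x_u+x_v&\le1 &&\text{for all conflicting }u,v,\\
  \textstyle\sum_u\omega_u(a,b)\,x_u&\le b-a &&\text{for all }a\in\mathcal A,\ b\in\mathcal B\text{ with }a\le b.
\end{align*}
The procedure has three steps.
\begin{enumerate}
\item Compute a solution $x$ of the linear program and a conflict-free assignment $G_0$. If either
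  does not exist, reject $K$.
\item For each job, choose the mode with $x_u>1/2$ if there is one, and its mode in $G_0$
  otherwise. Let $G$ be the set of chosen modes.
\item At speed $s$, whenever the machine is free at a time $t$ and some unscheduled $u\in G$ has
  $r_u\le t$, start the $\prec$-smallest such mode.
\end{enumerate}

If $\OPT_1\le K$, then an optimal assignment is conflict-free and its incidence vector solves the
linear program, so $K$ is not rejected. Every $u\in G$ has $x_u\ge1/2$. Two conflicting modes of
$G$ would therefore both have value exactly $1/2$, and both would belong to $G_0$, which is
impossible. Hence
\begin{align}
  e_u&\le q_v+K &&\text{for all }u\prec v\text{ in }G, \label{eq:P1}\\
  \textstyle\sum_{u\in G}\omega_u(a,b)&\le2(b-a)
    &&\text{for all }a\in\mathcal A,\ b\in\mathcal B\text{ with }a\le b. \label{eq:P2}
\end{align}
The next two lemmas bound the work that can have priority over a given mode. The first applies when
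that mode is released before the work, and the second when it is released later.

\begin{lemma}\label{lem:early}
Let $v\in G$ and $a\in\mathcal A$ with $a\ge q_v$. Let $U\subseteq G$ be a nonempty set of modes
$u\prec v$ with $q_u\ge a$, and put $e^*=\max_{u\in U}e_u$. Then
\[
  p(U)\le e^*+q_v-2a+2K .
\]
\end{lemma}

\begin{proof}
Take $b=e^*+K$. By \eqref{eq:omega2}, $\omega_u(a,b)\ge p_u$ for $u\in U$. We claim that
$\omega_v(a,b)\ge e^*-q_v$, and check the four terms in \eqref{eq:omega}. The mode attaining $e^*$
precedes $v$ in $\prec$, so $a+e^*\le q_v+e_v$. Thus $p_v\ge e_v-a\ge e^*-q_v$. By \eqref{eq:P1},
$a\le e^*\le q_v+K$, so $b-a\ge b-q_v-K=e^*-q_v$. This proves the claim. Now \eqref{eq:P2} gives
$p(U)+e^*-q_v\le2(e^*+K-a)$.
\end{proof}

\begin{lemma}\label{lem:late}
Let $v\in G$ and $a\in\mathcal A$ with $a\le q_v$. Let $T\subseteq G$ be a set of modes $u\prec v$
with $e_u\ge a$. Then
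\[
  p(T)\le2(q_v-a)+3K+\sum_{u\in T}(a-q_u)^+ .
\]
\end{lemma}

\begin{proof}
For $|T|\le1$ this follows from \eqref{eq:P1}. Otherwise let $e'\ge e''$ be the two largest values
of $e_u$ in $T$, counted with multiplicity, and take $b=e''+K$. By \eqref{eq:omega2},
\[
  \sum_{u\in T}\omega_u(a,b)\ge p(T)-\sum_{u\in T}(a-q_u)^+-(e'-e'').
\]
As $a\le q_v$, formula \eqref{eq:omega} gives $\omega_v(a,b)\ge\min\{p_v,\,e''-q_v\}$. Hence
\eqref{eq:P2} yields
\[
  p(T)-\sum_{u\in T}(a-q_u)^+\le2K-2a+\bigl[e'+e''-\min\{p_v,\,e''-q_v\}\bigr].
\]
It remains to bound the bracket by $2q_v+K$. First, $e'+q_v\le2q_v+K$ by \eqref{eq:P1}. Second, let
$u\prec w$ be the two modes that supply the values $e'$ and $e''$, in either order. Then
$e'+e''=e_u+e_w\le q_w+K+e_w\le q_v+e_v+K$, so $e'+e''-p_v\le2q_v+K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Fix $v\in G$. We show that $s(t_v-q_v)\le(c+2)K$. Let $T$ be the longest run of modes, all smaller
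than $v$ in $\prec$, that Step~3 processes immediately before $v$ with no idle time inside the run
or between it and $v$. Put $U=T\cup\{v\}$.

\smallskip
\emph{Case 1: some mode $w$ is processed immediately before $U$, with no idle time in between.}
By the choice of $T$ we have $v\prec w$. Since $w$ was started in preference to the modes of $U$,
each $u\in U$ has $r_u>t_w\ge q_w$. If also $r_u>q_u$, then \eqref{eq:r1} gives $e_u>q_w+K$,
contradicting \eqref{eq:P1}. So $q_u=r_u$ on $U$, and $a=\min_{u\in U}q_u$ satisfies $a>t_w$.
Moreover $r_w\le t_w<e_v\le q_w+K$, so \eqref{eq:r2} gives $e_w\le a+cK$.

Apply Lemma~\ref{lem:early} to $U$, with $w$ in the role of $v$. As $v$ is the largest mode of $U$
in $\prec$, we have $e^*\le q_v+e_v-a$. Therefore
\[
  p_w+p(T)=p_w+p(U)-p_v\le e_w+2q_v-3a+2K\le2(q_v-a)+(c+2)K .
\]
Since $q_v-t_w\ge q_v-a\ge0$ and $s\ge2$,
\[
  s(t_v-q_v)=p_w+p(T)-s(q_v-t_w)\le(c+2)K .
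\]

\emph{Case 2: $U$ opens the schedule or follows idle time.}
Let $a$ be the time at which $U$ starts. Then $a$ is the postponed release date of the first mode
of $U$, so $a\in\mathcal A$, and $r_u\ge a$ for all $u\in U$. Put $y=q_v-a$. Then $y\ge-K$ and
\[
  s(t_v-q_v)=p(T)-sy .
\]

Suppose first that $q_u\ge a$ for all $u\in T$. We claim that $p(T)\le2y+3K$. This is clear if $T$
is empty, and it follows from Lemma~\ref{lem:late} if $y\ge0$. If $y<0$, it follows from
Lemma~\ref{lem:early} and $e^*\le q_v+K$. Consequently
\[
  s(t_v-q_v)\le3K-(s-2)y\le(s+1)K\le(c+2)K .
\]

Suppose next that some $u\in T$ has $q_u<a$. Then $a-q_u\le r_u-q_u\le K$, and \eqref{eq:r1} gives
$e_u\ge a+cK$. Two such modes would violate \eqref{eq:P1}, so $u$ is the only one. Applying
\eqref{eq:P1} to $u\prec v$ gives $y\ge(c-1)K\ge0$. Lemma~\ref{lem:late} now yields $p(T)\le2y+4K$,
and so
\[
  s(t_v-q_v)\le4K-(s-2)(c-1)K\le(c+2)K ,
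\]
where the last inequality holds because $(s-1)(c-1)\ge1$.

\smallskip
Finally, binary search finds an integer $K$ that is not rejected, such that $K=0$ or $K-1$ is
rejected. Since $\OPT_1$ is an integer, $K\le\OPT_1$. Lemma~\ref{lem:mirror} converts the schedule
for this $K$ into one with spread at most $\rho(s)\OPT_1$.
\end{proof}

\section{Inapproximable problems}\label{sec:hard}

Our three lower bounds for two modes share one reduction from \textsc{Label Cover}. An instance of
that problem consists of a bipartite graph, a finite alphabet $\Sigma$, and a map
$\sigma_{\alpha\beta}\colon\Sigma\to\Sigma$ for each edge $(\alpha,\beta)$. A labeling $\ell$ of the
vertices satisfies the edge if $\sigma_{\alpha\beta}(\ell(\alpha))=\ell(\beta)$. We use the
following theorem \citep{ALMSS,Raz}: \emph{for every $\eta>0$ there is an alphabet $\Sigma$ for
which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances
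where every labeling satisfies less than an $\eta$ fraction of them.}

\subsection{A common reduction}\label{sec:reduction}

Write $\overline X=\Sigma\setminus X$. A family $\F$ of subsets of $\Sigma$ is \emph{maximal
intersecting} if it contains exactly one of $X$ and $\overline X$ for every $X$, and any two of its
members, equal or not, intersect. Call such a family \emph{$C$-large} if all its members have more
than $C$ elements.

An \emph{$(s,\Lambda)$-obstruction} for $\F$ is a finite set $G$ of modes with nonnegative rational
data, in which each mode $u$ carries a \emph{tag} $X_u\in\F$, such that
\begin{itemize}
\item[(i)] for every $\ell\in\Sigma$, the set $G_\ell=\{u\in G:\ell\in X_u\}$ satisfies
  $W_1(G_\ell)\le1$;
\item[(ii)] $W_s(G)\ge\Lambda$.
\end{itemize}
Distinct modes of $G$ may have the same data. We write the data of a mode as the pair $(p,q)$.

\begin{lemma}\label{lem:reduction}
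Fix $s$, $\Sigma$ and positive integers $C$ and $K$. Suppose we are given an integer $M\ge\Lambda$
and, for every $C$-large family on $\Sigma$, an $(s,\Lambda)$-obstruction with at most $M$ modes,
whose data are multiples of $1/K$ and satisfy $e_u\le M$. From a \textsc{Label Cover} instance over
$\Sigma$ with $N$ vertices and edges in total, one can construct, in time polynomial in $N$ and $M$,
a scheduling instance with $\delta=2$ and $O(N(N+M))$ jobs such that:
\begin{itemize}
\item[(a)] if some labeling satisfies all edges, then $\OPT^\circ\le K$;
\item[(b)] if $\OPT_s<\Lambda K$, then some labeling satisfies at least a $1/C^2$ fraction of the
  edges.
\end{itemize}
\end{lemma}

\begin{proof}
Multiply the data of all obstructions by $K$. Put $D=KM$ and $P=\lceil s\rceil(2D+d)$, where the
integer $d$ is specified below. We divide a time horizon $[0,H]$ into intervals with integer
endpoints: a \emph{zone} of length $P$ for each pair $(\alpha,X)$ of a vertex and a subset of
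$\Sigma$, and a \emph{region} of length $D+K$ for each pair $(\alpha,\F)$ of a vertex and a
$C$-large family.

A zone $[z,z+P]$ has a \emph{blocking mode} $(P,z)$ and \emph{slots} $(1,z+D+i)$ for $0\le i<d$.
If a slot runs before the blocking mode, the latter waits at least $D$. In the opposite order, at
speed $s$, the slot waits at least $P/s-D-d\ge D$. Thus
\begin{equation}\label{eq:block}
  \text{using the blocking mode and a slot of the same zone forces }W_s\ge D .
\end{equation}

Say that zones $(\alpha,X)$ and $(\alpha,Y)$ \emph{clash} if $X\cap Y=\varnothing$; this includes
$X=Y=\varnothing$. For an edge $(\alpha,\beta)$, say that $(\alpha,X)$ and $(\beta,Y)$ clash if
$\sigma_{\alpha\beta}(X)\cap Y=\varnothing$. There are four kinds of job, each with two modes.
\begin{enumerate}
\item For each vertex $\alpha$ and pair $\{X,\overline X\}$, a job whose modes are the blocking
  modes of $(\alpha,X)$ and $(\alpha,\overline X)$.
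\item For each clashing pair of zones, a job whose modes are one slot in each.
\item For each region $(\alpha,\F)$ and each mode $u$ of the obstruction for $\F$, a job whose
  modes are $u$, translated by the left endpoint of the region, and a slot of $(\alpha,X_u)$.
\item For each integer $\tau\in[0,H)$, a \emph{filler} with modes $(1,\tau)$ and $(0,0)$.
\end{enumerate}
No slot is offered twice, for which $d=O(N+M)$ suffices. Then $H$ and the number of jobs are
$O(N(N+M))$.

(a) Given a labeling $\ell$ that satisfies all edges, block the zone $(\alpha,X)$ exactly when
$\ell(\alpha)\in X$. Every clashing pair contains an unblocked zone, and the job of the second kind
takes its slot there. A job of the third kind takes its slot if that zone is unblocked, and its
mode in the region otherwise. All chosen blocking modes and slots can start at their release dates.
Region $(\alpha,\F)$ receives a scaled copy of $G_{\ell(\alpha)}$. By (i) and \eqref{eq:wait}, this
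copy can run inside the region at unit speed, with integer starting times and waits at most $K$.
Each remaining unit interval $[\tau,\tau+1]$ receives its filler. The other fillers take mode
$(0,0)$ and run first. There is no idle time, so $\OPT^\circ\le K$ by Lemma~\ref{lem:mirror}.

(b) Take an assignment with $W_s<\Lambda K\le D$. By \eqref{eq:block}, it uses no slot of a blocked
zone. The jobs of the second kind then ensure that every clashing pair contains an unblocked zone.
Hence $\F_\alpha=\{X:(\alpha,X)\text{ is blocked}\}$ is maximal intersecting for every $\alpha$. If
$\F_\alpha$ were $C$-large, all jobs of region $(\alpha,\F_\alpha)$ would have their slots in
blocked zones. The assignment would then contain the whole scaled obstruction, and (ii) would give
$W_s\ge\Lambda K$. So $\F_\alpha$ has a member $X_\alpha$ with $1\le|X_\alpha|\le C$. For every edge
$(\alpha,\beta)$ we have $\sigma_{\alpha\beta}(X_\alpha)\cap X_\beta\ne\varnothing$. Choosing each
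$\ell(\alpha)$ independently and uniformly from $X_\alpha$ satisfies each edge with probability at
least $1/C^2$.
\end{proof}

We always apply Lemma~\ref{lem:reduction} with the alphabet that belongs to $\eta=1/C^2$, so $C$
must not depend on $\Sigma$. A fixed alphabet carries finitely many families. When $\Lambda$ is a
constant, it is therefore enough to show that the obstructions exist, since $K$ and $M$ can then be
taken to be constants.

All our obstructions use one observation. If $X$ is an inclusion-minimal member of a maximal
intersecting family $\F$, then $X\setminus\{\ell\}\notin\F$ for $\ell\in X$, and so
\begin{equation}\label{eq:minimal}
  \overline X\cup\{\ell\}\in\F\qquad\text{for every }\ell\in X .
\end{equation}

\subsection{Problem $\Prob{2}$ at speed $s<2$}

Below speed $2$, an overload can be sustained for as long as we like.

\begin{lemma}\label{lem:batch}
Let $X_1,\dots,X_h$ be members of $\F$, not necessarily distinct, such that no element lies in more
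than $g$ of them, where $h>sg$. For every positive integer $B$, the modes $(1/g,i)$ with tag $X_j$,
for $0\le i<B$ and $1\le j\le h$, form an $(s,\Lambda)$-obstruction with
$\Lambda=B\bigl(\frac{h}{sg}-1\bigr)$.
\end{lemma}

\begin{proof}
In $G_\ell$, at most one unit of work is released at each integer time, which gives (i). In $G$,
the last mode starts no earlier than $(Bh-1)/(sg)$ and is released no later than $B-1$, which gives
(ii).
\end{proof}

\begin{theorem}\label{thm:slow}
Let $\delta=2$, $1\le s<2$ and $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time
algorithm always finds a schedule at speed $s$ with spread at most $n^{1-\varepsilon}\OPT^\circ$.
\end{theorem}

\begin{proof}
Choose an integer $C$ with $2C>s(C+1)$. In a $C$-large family, take a minimal member $X$ and
distinct $\ell_1,\dots,\ell_C\in X$. List $C$ copies of $X$ together with the sets
$\overline X\cup\{\ell_i\}$, which are members by \eqref{eq:minimal}. No element lies in more than
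$C+1$ of these $2C$ sets. Lemma~\ref{lem:batch} gives obstructions with $\Lambda=\gamma B$ for a
constant $\gamma\in(0,1)$.

Apply Lemma~\ref{lem:reduction} with $K=C+1$, $M=2CB$ and $B=N^\kappa$, where
$\kappa=\lceil1/\varepsilon\rceil$. The instance has $n=O(N^{\kappa+1})$ jobs. Since
$\varepsilon(\kappa+1)>1$, we have $n^{1-\varepsilon}=o(N^\kappa)$, and so
$n^{1-\varepsilon}<\Lambda$ for large $N$. An algorithm as in the statement would thus distinguish
the two kinds of \textsc{Label Cover} instance.
\end{proof}

\subsection{Problem $\Prob{2}$ at speed $s\ge2$}

The first bound comes from one unit of short work that arrives just before a long job has to start.

\begin{theorem}\label{thm:fast}
Let $\delta=2$, $s\ge2$ and $\rho<1+1/s$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time
algorithm always finds a schedule at speed $s$ with spread at most $\rho\cdot\OPT^\circ$.
\end{theorem}

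\begin{proof}
Choose an integer $C$ with $\Lambda=1+1/s-1/C>\rho$. In a $C$-large family, take a minimal member
$X$ and distinct $\ell_1,\dots,\ell_C\in X$. Let $G$ consist of a long mode $(3s,0)$ with tag $X$
and $C$ short modes $(1/C,\,1-1/C)$ with tags $\overline X\cup\{\ell_i\}$.

If $\ell\notin X$, then $G_\ell$ consists of the short modes, whose total length is $1$. If
$\ell\in X$, then $G_\ell$ consists of the long mode and at most one short mode, and the long mode
can start at time $1$. This proves (i). Now process all of $G$ at speed $s$. If the long mode runs
last, it waits at least $1-1/C+1/s$. Otherwise some short mode starts at time $3$ or later and
waits at least $2$. This proves (ii), and Lemma~\ref{lem:reduction} applies.
\end{proof}

At speed $2$ this gives only $3/2$. To reach $2$, we first make the fast machine fall behind by
means of a chain of jobs, and then append the construction above. The difficulty lies with the few
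letters $\ell$ for which $G_\ell$ mixes long and short modes of the chain. For them the unit-speed
machine falls behind too, so they must be excluded from all tags of the appended part. The next
lemma shows that this is possible.

\begin{lemma}\label{lem:family}
Let $k,m\ge1$ be integers, put $C=(9k)^2m$, and let $\F$ be $C$-large. Then at least one of the
following holds.
\begin{itemize}
\item[(a)] For some $h>3g$, there are $h$ members of $\F$, not necessarily distinct, such that no
  element lies in more than $g$ of them.
\item[(b)] There are a minimal member $X$, a set $I\subseteq X$ with $|I|=m$, a member $Z$ disjoint
  from $I$, and disjoint sets $J_1,\dots,J_k\subseteq Z$ such that
  $\overline{Z\cup I}\cup J_i\in\F$ for every $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose (a) fails. Then under every rational probability distribution on $\F$, some element is
covered with probability at least $1/3$. By the minimax theorem, there is a probability
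distribution $w$ on $\Sigma$ with $w(Y)\ge1/3$ for all $Y\in\F$.

Put $R=9k$, and let $A$ be the set of elements of weight more than $1/R$, so that $|A|<R$. Take any
minimal member $X$. As $|X|>R^2m$, the $Rm$ lightest elements of $X$ have total weight at most
$1/R$, and in particular they lie outside $A$. Split them into sets $I_1,\dots,I_R$ of size $m$.

For $0\le j\le R$, let $\varphi_j$ be the least weight of a member of $\F$ that is disjoint from
$A\cup I_1\cup\dots\cup I_j$. Such a member exists: this union has at most $R+Rm\le C$ elements, so
it is not in $\F$, and its complement is. Since $0\le\varphi_0\le\dots\le\varphi_R\le1$, some
$j\ge1$ has $\varphi_j\le\varphi_{j-1}+1/R$. Let $I=I_j$, and let $Z$ attain $\varphi_j$.

We have $w(Z)\ge1/3=3k/R$, and each element of $Z$ weighs at most $1/R$. We can therefore greedily
form disjoint sets $J_1,\dots,J_k\subseteq Z$ with $2/R<w(J_i)\le3/R$. The set
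$(Z\cup I)\setminus J_i$ is disjoint from $A\cup I_1\cup\dots\cup I_{j-1}$, and its weight is less
than $\varphi_j+1/R-2/R\le\varphi_{j-1}$. Hence it is not in $\F$, and its complement
$\overline{Z\cup I}\cup J_i$ is.
\end{proof}

\begin{theorem}\label{thm:two}
Let $\delta=2$, $s\ge2$ and $\rho<10/s-3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time
algorithm always finds a schedule at speed $s$ with spread at most $\rho\cdot\OPT^\circ$. In
particular, at speed $2$ this holds for every $\rho<2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:fast}, we may assume $s\le9/4$. Choose an integer $k\ge9$ such that, with
$\theta=1/k$,
\[
  \Lambda=10/s-3-2\theta>\rho .
\]
Note that $\Lambda<2$ and $7/s\ge3+\theta$. Put $m=3k^2$, and take $C$ from
Lemma~\ref{lem:family}. By Lemma~\ref{lem:reduction}, it suffices to find an
$(s,\Lambda)$-obstruction for each $C$-large family $\F$. In case (a) of Lemma~\ref{lem:family},
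Lemma~\ref{lem:batch} with a large $B$ provides one. So let $X,I,Z,J_1,\dots,J_k$ be as in case (b).

\smallskip
\emph{Construction.} Put $E=3k$, and $a_i=3i+i\theta$ for $0\le i<k$. The set $G$ consists of a
\emph{chain} and an \emph{ending}.
\begin{itemize}
\item The chain has long modes $L_i=(3,3i)$ for $0\le i<k$, all with tag $X$.
\item The chain has a short mode $(\theta,f(\tau))$ for each \emph{position}
  $\tau\in\{0,\theta,\dots,E-\theta\}$, where
  \[
    f(\tau)=\begin{cases}
      \max\{a_i,\ \tau-1\} & \text{if }a_i\le\tau<3i+2\text{ for some }i,\\
      \tau & \text{otherwise.}
    \end{cases}
  \]
  These $m$ modes receive the $m$ tags $\overline X\cup\{\ell\}$ with $\ell\in I$, one each.
\item The ending has a long mode $L^*=(7,\,E-1+\theta)$ with tag $Z$, and $k$ short modes
  $(\theta,E)$ with tags $\overline{Z\cup I}\cup J_i$ for $1\le i\le k$.
\end{itemize}
All tags belong to $\F$, by \eqref{eq:minimal} and Lemma~\ref{lem:family}. The function $f$ is
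nondecreasing, satisfies $\tau-1\le f(\tau)\le\tau$, and equals $a_i$ on the positions in
$[a_i,a_i+1)$. Each of its values lies in $[3i-1,\,3i+1-\theta]$ for some $i\in\{0,\dots,k\}$.

\smallskip
\emph{Property (i).} Let $\ell\in I$. Then $G_\ell$ consists of all $L_i$ and one short mode of the
chain, and contains nothing from the ending. Let the short mode have release date
$q\in[3i-1,\,3i+1-\theta]$. Start $L_j$ at $3j$ for $j<i$, the short mode at $\max\{q,3i\}$, and
$L_j$ at $3j+1$ for $j\ge i$. All waits are at most $1$.

Let $\ell\notin I$. From the chain, $G_\ell$ contains either exactly the long modes or exactly the
short ones. Start the former at their release dates, or the latter at their positions; in both
cases the machine is free at time $E$. From the ending, $G_\ell$ contains either exactly the short
modes, which we run in $[E,E+1]$, or $L^*$ and at most one short mode. In the latter case, start
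the short mode at $E$ and $L^*$ at $E+\theta$. Again all waits are at most $1$.

\smallskip
\emph{Property (ii).} Suppose that all of $G$ is processed at speed $s$ with every wait less than
$\Lambda$. We show by induction that $L_i$ starts no earlier than $a_i$. This is clear for $i=0$.
For $i\ge1$, consider $L_{i-1}$, $L_i$ and the short modes with positions in $[a_{i-1},a_i+1)$.
None of them starts before $a_{i-1}$. Since $a_i-a_{i-1}=3+\theta$, their total length is
$10+\theta$. If the last of them to run were short, it would be released by $a_i$ and would start
no earlier than
\[
  a_{i-1}+10/s=a_i+10/s-3-\theta>a_i+\Lambda .
\]
So the last one is long, and it starts no earlier than $a_{i-1}+7/s\ge a_i$. It cannot be
$L_{i-1}$, which would then wait at least $3$. Hence it is $L_i$, and the induction is complete.

Now consider $L_{k-1}$, the short modes of the chain with positions in $[a_{k-1},E)$, and the short
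modes of the ending. None of them starts before $a_{k-1}=E-2-\theta$, all are released by $E$, and
their total length is $6+\theta$. If $L^*$ runs after all of them, it waits at least
\[
  (E-2-\theta+6/s)-(E-1+\theta)=6/s-1-2\theta\ge\Lambda ,
\]
because $s\ge2$. Otherwise one of them starts no earlier than $E-1+7/s\ge E+2$, and so waits more
than $\Lambda$. Both cases contradict our assumption.
\end{proof}

\subsection{Problem $\Prob{3}$}

With three modes, deciding whether zero spread is attainable is NP-complete \citep{Keil}. The zones
of Section~\ref{sec:reduction} show that this hardness survives any constant increase in speed.

\begin{theorem}\label{thm:three}
For $\delta=3$ and every $s\ge1$, it is NP-hard to distinguish instances with $\OPT^\circ=0$ from
instances with $\OPT_s\ge1$.
\end{theorem}

\begin{proof}
Given a \textsc{3-Sat} formula, create a zone with $D=1$ for each literal, taking $d$ to be the
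total number of literal occurrences. Each variable has a job whose modes are the blocking modes of
its two literals; we read the blocked literal as false. Each clause has a job with one slot of its
own in the zone of each of its literals. Add fillers as before. A satisfying assignment lets every
job start at its release date with no idle time, so $\OPT^\circ=0$. If the formula is
unsatisfiable, every mode assignment uses a slot of a blocked zone, and \eqref{eq:block} gives
$\OPT_s\ge1$.
\end{proof}

\begin{remark}
Zero processing times, which the model of \citet{CGZ} allows, occur in our reductions only in the
fillers. If the fillers are deleted, all four lower bounds hold for positive processing times, with
$\OPT_1$ in place of $\OPT^\circ$. All numbers in the reductions are polynomially bounded.
\end{remark}

\section{Conclusion}\label{sec:concl}

For jobs with two modes on a machine that may wait, and assuming $\mathrm P\ne\mathrm{NP}$, doubling
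the speed is necessary and sufficient for synchronization within a constant factor of the original
optimum. The best factor is $2$ at double speed and $1+1/s$ at speeds $s\ge(3+\sqrt5)/2$. With a
third mode, no constant speed suffices. By Lemma~\ref{lem:mirror}, the same statements hold for
minimizing the maximum waiting time when each job chooses among alternative pairs of release date
and processing time.

Three questions remain open.
\begin{itemize}
\item \emph{Intermediate speeds.} What is the best ratio for $2<s<(3+\sqrt5)/2$? The quotient of our
  two bounds is largest at $s=9/4$, where they are $13/9$ and $76/45$.
\item \emph{An extra machine.} What ratio can be achieved with two modes if the algorithm receives a
  second unit-speed machine in place of a faster one?
\item \emph{Structured modes.} In our reductions, the two tails of a job can be far apart. What
  speed suffices if the modes of all jobs lie on one monotone curve relating processing time to
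  tail?
\end{itemize}

\end{document}
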